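\documentclass[11pt]{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\xt}[1]{x^{(#1)}}
\newcommand{\yt}[1]{y^{(#1)}}
\newcommand{\wt}[1]{w^{(#1)}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\title{A Short Proof of Linear Convergence for \\ Stochastic Dual Coordinate Ascent with ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks[1]
\maketitle

\begin{abstract}
We give a short proof of Suzuki's theorem that SDCA-ADMM, a stochastic method for learning with structured regularization, converges exponentially.
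The algorithm, the step sizes and the assumptions are unchanged, and we obtain all three conclusions of the theorem, for every mini-batch size.
The proof treats the constraint residual as a single vector, which reduces the long cross-term computation of the original argument to three one-line identities.
It needs no auxiliary lemma.
Some constants in the 2013 statement are incorrect.
We prove the theorem with corrected constants and show by examples that the printed ones cannot be kept.
The corrected bound is attained with equality on one of the examples.

\noindent {\bf Keywords}: Stochastic Dual Coordinate Ascent, ADMM, Linear Convergence, Quadratic Growth.
\end{abstract}

\section{Introduction}
This paper gives a short and self-contained proof of the linear convergence of SDCA-ADMM, the main theorem of \citet{Suzuki2013}.
Stochastic Dual Coordinate Ascent (SDCA) minimizes a regularized risk by reading one sample per iteration, and it converges linearly for smooth losses and a strongly convex regularizer \citep{SZ2013}.
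It needs a regularizer with a tractable conjugate, which excludes penalties such as the overlapped group lasso.
Suzuki removed this restriction by placing the coordinate step inside the Alternating Direction Multiplier Method (ADMM).
His convergence theorem asks only for quadratic growth at the optimum, and it allows the dual solution to be non-unique.

The original proof is long, and most of the length comes from the residual $Zx+By$ of the dual constraint.
The residual is split into $Z(x-x^*)$ and $B(y-y^*)$ at two consecutive times, and the inner products among these four vectors are rearranged over several pages.

We do not split the residual.
The two subproblems of an iteration give one subgradient inequality each.
Their sum contains a single inner product, and that inner product involves only the multiplier and the three values taken by the residual during the iteration.
Three identities for squared norms turn it into a telescoping term.
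Two applications of the Cauchy--Schwarz inequality then give the rate.
The whole proof is in Appendix~\ref{sec:proof}.

The short calculation also shows that the 2013 statement is false with its printed constants, already for a one-dimensional quadratic problem.
What we prove is therefore the same theorem with corrected constants.
Section~\ref{sec:convergence} lists every difference, and Section~\ref{sec:examples} gives the counterexamples.
The proof does not depend on the examples.

\section{The Regularized Problem and its Dual Formulation}
Let $Z=[z_1,\dots,z_n]\in\Real^{p\times n}$ and $B\in\Real^{p\times d}$.
Let the losses $f_1,\dots,f_n$ on $\Real$ and the regularizer $\psi$ on $\Real^d$ be closed proper convex functions, with conjugates $f_i^*$ and $\psi^*$.
The primal and dual problems are
\begin{align*}
&\min_{w\in\Real^p}~F_P(w):=\frac1n\sum_{i=1}^n f_i(z_i^\top w)+\psi(B^\top w),\\
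&\min_{x\in\Real^n,\,y\in\Real^d}\Big\{\frac1n\sum_{i=1}^n f_i^*(x_i)+\psi^*(y/n)~\Big|~Zx+By=0\Big\}.
\end{align*}
We work in the setting of \citet{Suzuki2013}.
Both minima are attained and Fenchel duality holds, so the two optimal values sum to zero.
The optimal $w^*$ and $x^*$ are unique, and the optimal $y^*$ form a compact set $\calY^*$.

For a feasible pair $(x,y)$, the sum of the two objectives is
$$
\frac1n\sum_{i=1}^n\big\{f_i(z_i^\top w)+f_i^*(x_i)-x_iz_i^\top w\big\}
+\big\{\psi(B^\top w)+\psi^*(y/n)-\langle B^\top w,y/n\rangle\big\}.
$$
Each brace is non-negative by the Fenchel--Young inequality, so each vanishes at the optimum.
Hence, for every $y^*\in\calY^*$,
\begin{equation}
z_i^\top w^*\in\partial f_i^*(x_i^*),\qquad y^*/n\in\partial\psi(B^\top w^*),\qquad Zx^*+By^*=0.
\label{eq:kkt}
\end{equation}

\section{The Method: Stochastic Dual Coordinate Ascent with ADMM}
In this section we recall Suzuki's algorithm in its mini-batch form.
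For a positive semidefinite matrix $S$ we write $\|x\|_S^2=x^\top Sx$, and $\smax(S)$ and $\smin(S)$ are its extreme eigenvalues.
Given $\rho>0$, the augmented Lagrangian is
$$
L(x,y,w):=\sum_{i=1}^nf_i^*(x_i)+n\psi^*(y/n)-\langle w,Zx+By\rangle+\frac\rho2\|Zx+By\|^2.
$$
Fix a partition $I_1,\dots,I_K$ of $\{1,\dots,n\}$. The one-sample method is the case $K=n$.
The algorithm starts from $(\xt0,\yt0,\wt0)=0$.
At step $t$ it draws a block $I$ uniformly from the partition, independently of the past, and sets
\begin{align*}
\yt t&=\mathop{\arg\min}_y\Big\{L(\xt{t-1},y,\wt{t-1})+\frac12\|y-\yt{t-1}\|_Q^2\Big\},\\
\xt t&=\mathop{\arg\min}_{x:~x_i=\xt{t-1}_i\,(i\notin I)}\Big\{L(x,\yt t,\wt{t-1})+\frac12\|x_I-\xt{t-1}_I\|_{G_{I,I}}^2\Big\},\\
\wt t&=\wt{t-1}-\gamma\rho\big\{n(Z\xt t+B\yt t)-(n-n/K)(Z\xt{t-1}+B\yt{t-1})\big\}.
\end{align*}
Here $x_I$ and $Z_I$ consist of the entries and columns indexed by $I$, and
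$$
Q=\rho(\eta_B\Id-B^\top B)\succ0,\qquad G_{I,I}=\rho(\eta_{Z,I}\Id-Z_I^\top Z_I).
$$
These choices turn both subproblems into proximal operations.
We denote by $H$ the block diagonal matrix with blocks $H_{I,I}=\rho Z_I^\top Z_I+G_{I,I}=\rho\eta_{Z,I}\Id$.

\section{Linear Convergence of the Method}
\label{sec:convergence}
In this section we state the theorem and compare it with the 2013 statement.
The following is Assumption~1 of \citet{Suzuki2013}, where $P$ is the orthogonal projection onto $\Ker(B)$.

\begin{Assumption}
\label{ass:growth}
There are constants $v,v_\psi,h>0$ with the following properties.
For all $i$ and $x_i\in\Real$,
\begin{equation}
f_i^*(x_i)-f_i^*(x_i^*)\ge z_i^\top w^*(x_i-x_i^*)+\frac v2(x_i-x_i^*)^2.
\label{eq:assf}
\end{equation}
For each $y\in\Real^d$, some $\widehat y^*\in\calY^*$ satisfies
$$
\psi^*(y/n)-\psi^*(\widehat y^*/n)\ge\langle B^\top w^*,(y-\widehat y^*)/n\rangle+\frac{v_\psi}2\|P(y-\widehat y^*)/n\|^2.
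$$
For all $y^*\in\calY^*$ and $u\in\Real^d$,
$$
\psi(u)-\psi(B^\top w^*)\ge\langle y^*/n,u-B^\top w^*\rangle+\frac h2\|u-B^\top w^*\|^2.
$$
\end{Assumption}

Let $v_0\in[0,v]$ be any number such that every $f_i^*$ is $v_0$-strongly convex.
This is not an additional hypothesis, because $v_0=0$ is always allowed.
For the squared, logistic and smoothed hinge losses we may take $v_0=v$ to be the modulus of strong convexity of $f_i^*$.
Define
\begin{align*}
F_D(x,y):={}&\frac1n\sum_{i=1}^nf_i^*(x_i)+\psi^*(y/n)-\frac1n\langle w^*,Zx+By\rangle,\\
R_D(x,y,w):={}&F_D(x,y)-F_D(x^*,y^*)+\frac2{n\rho}\|w-w^*\|^2+\frac{\rho}{2n}\Big(1-\frac1{4K}\Big)\|Zx+By\|^2\\
&+\frac1{2n}\|x-x^*\|^2_{v_0\Id+H}+\frac1{2nK}\min_{y'\in\calY^*}\|y-y'\|_Q^2.
\end{align*}
The difference $F_D(x,y)-F_D(x^*,y^*)$ is non-negative by \eqref{eq:kkt}, and it does not depend on the choice of $y^*\in\calY^*$.

\begin{Theorem}
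\label{th:main}
Let Assumption~\ref{ass:growth} hold and let $B^\top$ be injective.
Take $\gamma=\frac1{4n}$ and $\eta_{Z,I}>(1+2\gamma n(1-1/K))\smax(Z_I^\top Z_I)$ for every block $I$.
Put $C_1=R_D(\xt0,\yt0,\wt0)$, $\beta=\smin(BB^\top)$ and $\mu=\min\{\mu_1,\mu_2,\mu_3,\mu_4\}$, where
\begin{align*}
\mu_1&=\frac v{4(v+\smax(H))},&
\mu_2&=\frac{h\rho\beta}{4(1/n+h\rho\beta+h\smax(Q)/K)},\\
\mu_3&=\frac{Kv_\psi}{4n\smax(Q)},&
\mu_4&=\frac{K\rho v\beta}{4\smax(Q)(\rho\smax(Z^\top Z)+4v)}.
\end{align*}
Then, for every $T\ge0$,
\begin{align}
\EE[R_D(\xt T,\yt T,\wt T)]&\le\Big(1-\frac\mu K\Big)^TC_1,\label{eq:main1}\\
\EE[\|\wt T-w^*\|^2]&\le\delta_T:=\frac{n\rho}2\Big(1-\frac\mu K\Big)^TC_1.\label{eq:main2}
\end{align}
Suppose in addition that, for some $y^*\in\calY^*$, some $l_1,l_2\ge0$ and all $w$,
\begin{equation}
\psi(B^\top w)\le\psi(B^\top w^*)+\langle y^*/n,B^\top(w-w^*)\rangle+l_1\|w-w^*\|+l_2\|w-w^*\|^2.
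\label{eq:upper}
\end{equation}
Then
\begin{equation}
\EE[F_P(\wt T)-F_P(w^*)]\le\Big(\frac{\smax(Z^\top Z/n)}{2v}+l_2\Big)\delta_T+l_1\sqrt{\delta_T}.
\label{eq:main3}
\end{equation}
\end{Theorem}

Appendix~\ref{sec:proof} contains the proof.
In terms of iterations, $\delta_T\le\epsilon$ as soon as $T\ge(K/\mu)\log(n\rho C_1/(2\epsilon))$.
The modulus $h$ enters $\mu$ only through $nh$, as in the original theorem.

\paragraph{Relation to the 2013 statement.}
Theorem~2 of \citet{Suzuki2013} asserts \eqref{eq:main1}, \eqref{eq:main2} and \eqref{eq:main3} under the same hypotheses, with a functional $R_S$ and a rate $\mu_S$ in place of $R_D$ and $\mu$.%
\footnote{The main text and the appendix of that paper disagree in three places that matter here, and in each we follow the appendix.
The main text has the opposite sign for $By$ in $F_D$.
Its coefficient of $\|w-w^*\|^2$ is $n$ times larger, which changes the functional by at most a factor $n$ and does not affect its rate of decay.
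It has $\smin(B^\top B)$ in place of $\beta$ in the second entry of $\mu_S$; this equals $\beta$ if $d=p$ and vanishes otherwise.
Except for Example~\ref{ex:third}, our counterexamples apply under either reading.}
The functional $R_S$ is obtained from the formula for $R_D$ by writing $n$ for $K$ and $v$ for $v_0$, and
$$
\mu_S=\min\Big\{\mu_1,~\frac{h\rho\beta}{2\max\{1/n,4h\rho,4h\smax(Q)\}},~\frac nK\mu_3,~\frac n{K\rho}\mu_4\Big\}.
$$
There are thus three differences.

(a) The printed second entry is too large, while $\mu_2$ can be attained exactly (Example~\ref{ex:second}).
This correction costs at most an absolute factor, since
$$
\frac1{\mu_2}=4+\frac4{nh\rho\beta}+\frac{4\smax(Q)}{K\rho\beta}\le\Big(1+2+\frac12\Big)\frac1{\mu_S}.
$$

(b) The factors $n/K$ and $n/(K\rho)$ in the last two entries are removed.
With them the statement fails even if $\mu_S$ is divided by an absolute constant (Examples~\ref{ex:third} and~\ref{ex:fourth}).

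(c) The two functionals coincide when $K=n$ and $v_0=v$.
In general $R_S\le2R_D\le(2n/K)R_S$.
This follows by comparing coefficients, since $\frac v{2n}\|x-x^*\|^2\le F_D(x,y)-F_D(x^*,y^*)$.
Hence Theorem~\ref{th:main} also controls Suzuki's functional:
$$
\EE[R_S(\xt T,\yt T,\wt T)]\le2\Big(1-\frac\mu K\Big)^TC_1\le\frac{2n}K\Big(1-\frac\mu K\Big)^TR_S(\xt0,\yt0,\wt0).
$$
No absolute constant can replace $2n/K$ (Example~\ref{ex:weight}).
Even for $K=n$, the prefactor cannot be $1$ under Assumption~\ref{ass:growth} alone (Example~\ref{ex:growth}).

\section{Related Works}
In this section we describe what we borrow and how the neighbouring analyses differ.

The closest work is \citet{Suzuki2013}, and we know of no other author's proof of this theorem.
The algorithm, the assumptions and the form of the Lyapunov functional are his.
So is the idea of bounding $w-w^*$ through the optimality condition for $y$ and the injectivity of $B^\top$, which has a batch counterpart in \citet{DengYin2016}.
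We keep his three-step plan, so that the two proofs can be compared.
In Step~1, a translation of the variables and one averaging formula replace his termwise expectations and two lemmas.
Step~2 replaces the cross-term computation, and it is the main saving.
In Step~3 we bound the functional directly by its own decrease.
All our comparisons refer to the arXiv text of November 2013.
As we recall it, the conference version \citep{Suzuki2014} already changes some factors $n$ to $K$.
We have not checked that text, and we claim no priority for those corrections.

The second line of work is randomized coordinate descent.
There it is standard to compute all block updates virtually and then average a separable function \citep{RT2014,LuXiao2015}.
Our formula \eqref{eq:avg} is Lemma~1 of the arXiv version of \citet{LuXiao2015}, and our treatment of $x$ follows their analysis of the problem without a linking constraint.

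The third line is randomized primal-dual methods with linear constraints.
\citet{GXZ2019} prove $O(1/T)$ rates under convexity alone.
\citet{TDL2020} update the multiplier with a weighted difference of two residuals, as SDCA-ADMM does, and prove $O(1/T)$ and $O(1/T^2)$ rates.
\citet{XuZhang2018} prove a linear rate for a different algorithm, assuming that the function of $y$ is both smooth and strongly convex.
Their functional involves two consecutive multipliers, and several auxiliary parameters must satisfy a system of inequalities.
These results do not contain Theorem~\ref{th:main}, and our proof does not use them.

\section{Examples}
\label{sec:examples}
In this section we show that the printed constants cannot be kept.
All the examples have $p=1$, $\gamma=1/(4n)$ and $\eta_{Z,I}=2$, so that $H=2\rho\Id$.
They start from zero and satisfy the hypotheses of Theorem~\ref{th:main}.
When $B=1$, the matrix $Q$ can be any positive number.
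In that case $v_\psi$ is arbitrary, and we take it so large that the third entry of the rate plays no role.
We write $R_D(t)$ and $R_S(t)$ for the values at the $t$-th iterate.

\subsection{The Rate}
\begin{Example}
\label{ex:second}
Let $n=K=1$, $Z=0$, $B=\rho=Q=1$, $f_1^*(x)=x^2$ and $\psi(u)=(u-1)^2/16$.
Then $v=v_0=2$, $h=1/8$ and $(x^*,y^*,w^*)=(0,0,1)$, so $\mu_S=1/16$ and $\mu=\mu_2=1/40$.
Since $\psi^*(y)=y+4y^2$, the first iterate is $(0,-\frac1{10},\frac1{40})$.
We have $R_D(0)=R_S(0)=2$ and
$$
R_D(1)=\frac4{100}+2\Big(\frac{39}{40}\Big)^2+\frac3{800}+\frac1{200}=2\Big(1-\frac1{40}\Big).
$$
Thus \eqref{eq:main1} is an equality at $T=1$.
The printed form of \eqref{eq:main2} would say $(39/40)^2\le15/16$, which is false.
\end{Example}

\begin{Example}
\label{ex:third}
Let $n\ge2$, $Z=0$, $B=(1~~0)$, $\rho=1$, $\eta_B=2$, $f_i^*(x)=x^2$ and $\psi(u)=\frac12\|u\|^2+u_2$.
Then $v=2$, $h=v_\psi=1$, $x^*=0$, $w^*=0$, $y^*=(0,n)$ and $\mu_S=1/16$.
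Only $y_2$ moves, and each step multiplies $y_2-n$ by $\frac{2n}{2n+1}$.
Each step therefore multiplies $R_S$ and $R_D$ by $(\frac{2n}{2n+1})^2\ge1-1/n$.
So no valid rate exceeds $K/n$, which is less than $\mu_S$ when $n>16K$.
Here $\mu_3=K/(8n)$.
\end{Example}

\begin{Example}
\label{ex:fourth}
Let $K=1$, $B=1$, $Z=(1,0,\dots,0)$, $f_1^*(x)=\frac v2(x-1)^2$, $f_i^*(x)=\frac v2x^2$ for $i\ge2$, and $\psi(u)=\frac h2u^2-u/n$.
Then $x^*=(1,0,\dots,0)$, $y^*=-1$ and $w^*=0$.
The coordinates $x_2,\dots,x_n$ stay at zero.
The errors $(a_t,b_t,w_t):=(\xt t_1-1,\yt t+1,\wt t)$ start at $(-1,1,0)$ and satisfy
\begin{equation}
\begin{gathered}
\frac{b_t}{nh}+Q(b_t-b_{t-1})=w_{t-1}-\rho(a_{t-1}+b_t)=va_t+2\rho(a_t-a_{t-1}),\\
w_t=w_{t-1}-\frac\rho4(a_t+b_t),\qquad nR_S(0)=v+\rho+\frac1{2nh}+\frac Q{2n}.
\end{gathered}
\label{eq:family}
\end{equation}
Take an integer $J\ge3$, set $Q=\rho J$ and $v=1/(nh)=\rho/J$, and let $(n,\rho)$ be either $(J,1)$ or $(1,1/J)$.
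In both cases $\mu_S=1/(8J+4)$ and $nR_S(0)\le2Q/n$.

By \eqref{eq:family}, the quantity $\ell_t=Qb_t-2\rho a_t+4vw_t/\rho$ satisfies $\ell_{t-1}-\ell_t=2vb_t$.
It tends to zero by Theorem~\ref{th:main}, so $\sum_{t\ge1}b_t=\ell_0/(2v)>J^2/2$.
Suppose that $R_S(t)\le C(1-\lambda)^tR_S(0)$ for all $t$, with $0<\lambda\le1$.
Since $nR_S(t)\ge Qb_t^2/(2n)$, we get $|b_t|\le2\sqrt C(1-\lambda/2)^t$, and so $\sum_{t\ge1}b_t\le4\sqrt C/\lambda$.
Hence $\lambda<8\sqrt C/J^2$.
For large $J$ this excludes $\mu_S$, and it matches the order of $\mu_4=1/(4J(J+4))$.
\end{Example}

\subsection{The Functional}
\begin{Example}
\label{ex:weight}
In the family \eqref{eq:family}, take $\rho=h=1$ and $Q=n$, so that $nR_S(0)\le v+2$.
Fix $v$ and let $n\to\infty$.
By induction on $t$, we have $b_t\to1$, and $(a_t+1,w_t+v)$ tends to a limit $(\alpha_t,\omega_t)$ with
$$
\alpha_t=k(\alpha_{t-1}+\omega_{t-1}),\qquad\omega_t=\omega_{t-1}-\alpha_t/4,\qquad k=1/(v+2).
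$$
This linear map has determinant $k\in(0,1)$ and trace $1+3k/4\in(0,1+k)$.
Its eigenvalues therefore lie in the open unit disc, and $\omega_t\to0$.
Taking first $T$ and then $n$ large, we get $|w_T|\ge v/2$, and hence $R_S(T)/R_S(0)\ge v^2/(2v+4)$.
This is unbounded in $v$.
Likewise \eqref{eq:main2} with $C_1=R_S(0)$ would give $v^2/4\le(v+2)/2$, which is false for large $v$.
\end{Example}

\begin{Example}
\label{ex:growth}
Let $n=K=1$, $Z=B=\rho=Q=1$, $f_1^*(x)=\max\{x^2,4x-3\}-10x$ and $\psi(u)=\frac h2(u+10)^2$.
Then $(x^*,y^*,w^*)=(0,0,-10)$, and \eqref{eq:assf} holds with $v=2$, although $f_1^*$ is affine on $[1,3]$.
For small $h$ we have $\yt1=10h/(1+2h)$, $\xt1=3-\yt1/2$ and $\wt1=-(\xt1+\yt1)/4$.
As $h\to0$,
$$
R_S(1)\to9+2\Big(\frac{37}4\Big)^2+\frac{27}8+18=201.5>200=R_S(0).
$$
So $R_S$ can increase under Assumption~\ref{ass:growth}, which is why $R_D$ contains $v_0$.
\end{Example}

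\section{Conclusion}
We proved the linear convergence of SDCA-ADMM from two subgradient inequalities, three identities and the Cauchy--Schwarz inequality, under the original hypotheses.
We also corrected the constants of the 2013 statement.
The examples show that $\mu_2$ is attained and that $\mu_3$ and $\mu_4$ have the right order on the problems considered.
We have not tried to optimize the numerical factors in $\mu_1$, $\mu_3$ and $\mu_4$.

\appendix
\section{Appendix: Proof of Theorem \ref{th:main}}
\label{sec:proof}

We may assume $C_1<\infty$.
Fix $t\ge1$ and condition on the first $t-1$ steps, so that $\EE$ is the average over the block $I$ drawn at step $t$.
Put $\theta=1/K$, $c=1-\theta/4$ and $M=v_0\Id+H$.

We first move the optimum to the origin.
Let $y^*$ be a point of $\calY^*$ nearest to $\yt{t-1}$ in $\|\cdot\|_Q$.
Let $(x,y,w)$ and $(x^+,y^+,w^+)$ denote the iterates at times $t-1$ and $t$, \emph{minus} $(x^*,y^*,w^*)$.
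Define
\begin{align*}
g(a)&:=\sum_{i=1}^n\big\{f_i^*(x_i^*+a_i)-f_i^*(x_i^*)-a_iz_i^\top w^*\big\},\\
\phi(b)&:=n\psi^*((y^*+b)/n)-n\psi^*(y^*/n)-\langle B^\top w^*,b\rangle.
\end{align*}
In these variables the augmented Lagrangian is, up to an additive constant,
$$
g(x)+\phi(y)-\langle w,Zx+By\rangle+\frac\rho2\|Zx+By\|^2.
$$
By \eqref{eq:kkt}, the set $\calY^*-y^*$ lies in $\Ker(B)$, the function $\phi$ vanishes on it, and
$\phi^*(\xi)=n\psi(B^\top w^*+\xi)-n\psi(B^\top w^*)-\langle y^*,\xi\rangle$.
So Assumption~\ref{ass:growth} says that, for some $\widehat y\in\calY^*-y^*$ and all $\xi$,
\begin{equation}
g(x)\ge\frac v2\|x\|^2,\qquad\phi(y)\ge\frac{v_\psi}{2n}\|P(y-\widehat y)\|^2,\qquad\phi^*(\xi)\ge\frac{nh}2\|\xi\|^2.
\label{eq:growth}
\end{equation}
During the step, the residual takes the three values
$$
r:=Zx+By,\qquad s:=Zx+By^+,\qquad r^+:=Zx^++By^+.
$$
Since $\gamma n=1/4$, the multiplier update is $w^+=w-\frac\rho4m$, where $m:=r^+-(1-\theta)r$.
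Finally, let
$$
V:=g(x)+\phi(y)+\frac{c\rho}2\|r\|^2+\frac12\|x\|_M^2+\frac\theta2\|y\|_Q^2+\frac2\rho\|w\|^2,
$$
and let $V^+$ be the same expression at $(x^+,y^+,w^+)$.
By the choice of $y^*$, the value of $nR_D$ equals $V$ at time $t-1$, and it is at most $V^+$ at time $t$.
We show that $\EE[V^+]\le(1-\theta\mu)V$.

\medskip
\noindent{\it Step 1 {\rm(}One inequality for each subproblem{\rm)}}:
Let $\tilde x$ be the vector whose block $I_k$, for each $k$, is the value that $x^+_{I_k}$ takes when $I=I_k$.
Put $\tilde w:=w-\rho s$.
None of $y^+$, $s$, $\tilde w$ and $\tilde x$ depends on $I$.
The optimality conditions of the subproblems are
$$
Z^\top\tilde w-H(\tilde x-x)\in\partial g(\tilde x),\qquad\xi:=B^\top\tilde w-Q(y^+-y)\in\partial\phi(y^+).
$$
Below we use the identity $2\langle S(a-b),a\rangle=\|a\|_S^2-\|b\|_S^2+\|a-b\|_S^2$, first with $S=H$ and then with $S=Q$.

Since $g$ is $v_0$-strongly convex and $g(0)=0$, we have $g(\tilde x)+\frac{v_0}2\|\tilde x\|^2\le\langle Z^\top\tilde w-H(\tilde x-x),\tilde x\rangle$.
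Hence $\Phi(\tilde x)\le\frac12\|x\|_H^2\le\frac12\|x\|_M^2$, where
$$
\Phi(a):=g(a)+\frac12\|a\|_M^2+\frac12\|a-x\|_H^2-\langle\tilde w,Za\rangle.
$$
The function $\Phi$ is a sum over the blocks.
Each block of $x^+$ equals that of $\tilde x$ with probability $\theta$, and that of $x$ otherwise.
Therefore
\begin{equation}
\EE[\Phi(x^+)]=\theta\Phi(\tilde x)+(1-\theta)\Phi(x),
\label{eq:avg}
\end{equation}
and the bound on $\Phi(\tilde x)$ gives
\begin{multline}
\EE\Big[g(x^+)+\frac12\|x^+\|_M^2+\frac12\|x^+-x\|_H^2\Big]\\
\le(1-\theta)g(x)+\frac12\|x\|_M^2+\EE\big[\langle\tilde w,Z(x^+-(1-\theta)x)\rangle\big].
\label{eq:X}
\end{multline}

Since $\xi\in\partial\phi(y^+)$, we have both $\phi(y^+)+\phi^*(\xi)=\langle\xi,y^+\rangle$ and $\phi(y^+)\le\phi(y)+\langle\xi,y^+-y\rangle$.
Adding these with weights $\theta$ and $1-\theta$, and inserting the definition of $\xi$ in the inner products, we get
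\begin{multline}
\phi(y^+)+\frac\theta2\|y^+\|_Q^2+\Big(1-\frac\theta2\Big)\|y^+-y\|_Q^2+\theta\phi^*(\xi)\\
\le(1-\theta)\phi(y)+\frac\theta2\|y\|_Q^2+\langle\tilde w,B(y^+-(1-\theta)y)\rangle.
\label{eq:Y}
\end{multline}
The inner products in \eqref{eq:X} and \eqref{eq:Y} add up to $\EE[\langle\tilde w,m\rangle]$.

\medskip
\noindent{\it Step 2 {\rm(}Telescoping the inner product{\rm)}}:
Put $N:=\|r^+\|^2-(1-\theta)\|r\|^2$.
Expanding the squares shows that
\begin{align*}
\langle w,m\rangle&=\frac2\rho\big(\|w\|^2-\|w^+\|^2\big)+\frac\rho8\|m\|^2,\\
\|m\|^2&=\theta N+(1-\theta)\|r^+-r\|^2,\\
2\langle s,m\rangle&=N+\theta\|s\|^2-\|r^+-s\|^2+(1-\theta)\|s-r\|^2.
\end{align*}
Substitute these into $\langle\tilde w,m\rangle=\langle w,m\rangle-\rho\langle s,m\rangle$, and use $\|r^+-r\|^2\le2\|r^+-s\|^2+2\|s-r\|^2$.
The coefficient of $\|s-r\|^2$ is then $-\rho(1-\theta)/4\le0$.
Dropping that term, we obtain
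\begin{equation}
\langle\tilde w,m\rangle\le\frac2\rho\big(\|w\|^2-\|w^+\|^2\big)-\frac{c\rho}2N-\frac{\theta\rho}2\|s\|^2+\frac\rho2\Big(1+\frac{1-\theta}2\Big)\|r^+-s\|^2.
\label{eq:W}
\end{equation}
Since $r^+-s=Z_I(x_I^+-x_I)$, the condition on $\eta_{Z,I}$ bounds the last term by $\frac12\|x^+-x\|_H^2$, which also stands on the left of \eqref{eq:X}.
Now add \eqref{eq:X}, \eqref{eq:Y} and the expectation of \eqref{eq:W}, and use $1-\theta/2\ge1/2$.
The result is
\begin{equation}
\EE[V^+]\le V-\theta(A+D),
\label{eq:descent}
\end{equation}
where
$$
A:=g(x)+\phi(y)+\frac{c\rho}2\|r\|^2,\qquad D:=\frac\rho2\|s\|^2+\phi^*(\xi)+\frac K2\|y^+-y\|_Q^2.
$$

\medskip
\noindent{\it Step 3 {\rm(}Bounding the functional by its decrease{\rm)}}:
The first three terms of $V$ sum to $A$.
We bound the other three by means of \eqref{eq:growth}.
Write $q=\smax(Q)$ and $\zeta=\smax(Z^\top Z)$, and note that $\beta>0$ because $B^\top$ is injective.

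(i) Since $v_0\le v$, we have $\frac12\|x\|_M^2\le\frac{v+\smax(H)}v\,g(x)\le\frac A{4\mu_1}$.

(ii) Since $By=r-Zx$ and $c\ge1/4$, the Cauchy--Schwarz inequality gives
$$
\|By\|^2\le\big(\sqrt\zeta\|x\|+\|r\|\big)^2\le\Big(\frac\zeta v+\frac4\rho\Big)\Big(v\|x\|^2+\frac\rho4\|r\|^2\Big)\le\frac{2(\rho\zeta+4v)}{\rho v}A.
$$
Every $b\in\Real^d$ satisfies $\|b\|^2\le\|Pb\|^2+\|Bb\|^2/\beta$, because $\beta$ is the least non-zero eigenvalue of $B^\top B$.
By the choice of $y^*$, and since $B\widehat y=0$,
$$
\frac\theta2\|y\|_Q^2\le\frac\theta2\|y-\widehat y\|_Q^2\le\frac q{2K}\Big(\|P(y-\widehat y)\|^2+\frac{\|By\|^2}\beta\Big)\le\frac A{4\mu_3}+\frac A{4\mu_4}.
$$

(iii) The definition of $\xi$ gives $\sqrt\beta\|\tilde w\|\le\|B^\top\tilde w\|\le\|\xi\|+\sqrt q\,\|y^+-y\|_Q$.
Since $\|w\|\le\rho\|s\|+\|\tilde w\|$, the Cauchy--Schwarz inequality gives
$$
\frac2\rho\|w\|^2\le\frac2\rho\Big(\rho+\frac1{nh\beta}+\frac q{K\beta}\Big)\big(\rho\|s\|^2+nh\|\xi\|^2+K\|y^+-y\|_Q^2\big)\le\frac D{\mu_2}.
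$$

Combining (i)--(iii) with $\mu\le\mu_1\le1/4$, we get
$$
V\le\Big(1+\frac1{4\mu_1}+\frac1{4\mu_3}+\frac1{4\mu_4}\Big)A+\frac D{\mu_2}\le\frac{A+D}\mu.
$$
Thus \eqref{eq:descent} yields $\EE[V^+]\le(1-\mu/K)V$.
Taking the full expectation and iterating over $t$ proves \eqref{eq:main1}.

We now return to the original variables.
The bound \eqref{eq:main2} follows from $R_D(x,y,w)\ge\frac2{n\rho}\|w-w^*\|^2$.
For \eqref{eq:main3}, insert \eqref{eq:assf} into $f_i(z_i^\top w)=\sup_{x_i}\{x_iz_i^\top w-f_i^*(x_i)\}$ and maximize the resulting quadratic.
By \eqref{eq:kkt}, this gives
$$
f_i(z_i^\top w)\le f_i(z_i^\top w^*)+x_i^*z_i^\top(w-w^*)+\frac{(z_i^\top(w-w^*))^2}{2v}.
$$
Average over $i$ and add \eqref{eq:upper}.
The linear terms cancel because $Zx^*+By^*=0$, so
$$
F_P(w)-F_P(w^*)\le\Big(\frac{\zeta}{2nv}+l_2\Big)\|w-w^*\|^2+l_1\|w-w^*\|.
$$
Setting $w=\wt T$ and applying \eqref{eq:main2} and Jensen's inequality proves \eqref{eq:main3}. \qed

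\end{document}
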